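\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{A Continuum Limit for Reaction--Diffusion Networks\\ with Independent Gaussian Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct the continuum limit of neural networks with diffusion, independent non-symmetric Gaussian couplings of fixed variance, and a bounded activation function with bounded Lipschitz derivative. The neurons fill the torus $\mathbb T^d$, where the diffusion has order $\alpha=2$, or the tree $\mathbb Z_p^d$, where it has any order $\alpha>0$. The limit is a neural field equation whose synaptic kernel is a white noise; it is singular for $d\geq\alpha$. For all $d<2\alpha$, which on the torus means $d<4$, and for spatially regular initial states and noise, we prove global pathwise well-posedness and almost sure convergence of the finite networks, with no counterterm. Without external forcing, the size and dimension of the attractors and the Lyapunov exponents are bounded above independently of the number of neurons. For the unforced $\tanh$ network the limit is not self-averaging, and at every nonzero gain both global stability and positive topological entropy have positive probability. For $d\geq2\alpha$, with constant initial states and no forcing, no power-law rescaling of the gain gives an interacting limit in $L^2$. The proofs use a random Banach space in which the norm of a function measures the length of the formulas needed to compute it from the kernel.
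\end{abstract}

\tableofcontents

\section{Introduction}

This article concerns the passage from a random neural network (NN) with finitely many neurons to a continuous one. The continuous network is the equation
\begin{equation}\label{field}
\partial_t h(x,t)=-Ah(x,t)+g\int_\Omega J(x,y)\,\phi(h(y,t))\,dy+\eta(x,t).
\end{equation}
The space of neurons $\Omega$ is the torus $\mathbb T^d$ or the $p$-adic ball $\mathbb Z_p^d$. The operator $A$ is the sum of a leak $\gamma>0$ and a diffusion operator of order $\alpha$, with $\alpha=2$ on the torus. The activation $\phi$ is a function such as $\tanh$, $g$ is the gain, and $\eta$ is a forcing.

Z\'u\~niga-Galindo \cite{Z1} proposed that the networks of Sompolinsky, Crisanti and Sommers \cite{SCS} should have continuous networks with Gaussian kernels as their thermodynamic limits. In \cite{Z1} the limit is an ansatz, the kernel is square integrable, and the generating functional carries a cutoff. Section 5 of that work conjectures the convergence of the generating functionals. It also asks for a theory of reaction--diffusion random networks, and for a rigorous treatment of the largest Lyapunov exponent.

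If the finite networks have independent couplings, the natural limiting kernel is not square integrable. It is a \emph{white noise} on $\Omega\times\Omega$. Then $J(x,\cdot)$ has regularity just below $-d/2$, and one expects $h$ to have regularity just below $\alpha-d/2$. So for $d\geq\alpha$, in particular in the physical dimensions two and three, the integral in (\ref{field}) has no classical meaning. It is not an It\^o integral either, because $h$ depends on all of $J$.

Our first goal is to solve (\ref{field}) in the whole range $d<2\alpha$ and to obtain it as a limit. Under the hypotheses of Section \ref{hyp}, which include spatial regularity of the initial state and the noise, the finite networks converge almost surely and uniformly on bounded time intervals. Their generating functionals converge with no cutoff (Theorem \ref{limit}). The range of dimensions is optimal: if $d\geq2\alpha$, then already for constant initial states and $\eta=0$, no power-law rescaling of $g$ produces an interacting limit in $L^2$ (Theorem \ref{sharp}).

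Our second goal is the long-time behavior for $d<2\alpha$ and $\eta=0$. The coupling matrix of $N$ neurons has norm of order $\sqrt N$. Nevertheless, the attractors, their dimensions, and the number of nonnegative Lyapunov exponents stay bounded as $N\to\infty$ (Theorem \ref{attr}). For $\phi=\tanh$ the limit differs from a mean-field theory in two respects: the order parameter remains random, and there is no deterministic critical gain (Theorem \ref{edge}).

The scaling is not the mean-field one, since our couplings have variance $g^2$ rather than $g^2/N$. After time is multiplied by $N^{\alpha/d}$, the finite network becomes the model of \cite{SCS} with a diffusion of order one, leak $\gamma N^{-\alpha/d}$, and gain $gN^{1/2-\alpha/d}$. Thus we take a scaling limit at the point where leak and gain vanish, as one does in constructive field theory.

All the theorems are proved in the appendices.

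\section{Related work}

\subsection{Mean-field limits and neural fields}

For couplings of variance $g^2/N$, rigorous dynamic mean-field theory goes back to Ben Arous and Guionnet \cite{BG}; see \cite{FMT}, \cite{FT} for correlated and non-Gaussian couplings. These limits describe the law of a typical neuron, and the realization of $J$ disappears from them. Neural fields with noise or with random kernels are treated in \cite{FI}, \cite{ACDL}, where the kernel is a function. Dimension bounds for dissipative neural fields are the subject of \cite{RZ}. In \cite{Z2} it is observed that independent weights in the standard scaling have no Hilbert--Schmidt limit. The dimension $2\alpha$ also arises, by power counting, in a different hierarchical model \cite{Z3}.

\subsection{Singular stochastic equations}

Regularity structures \cite{Hairer} and paracontrolled calculus \cite{GIP} solve subcritical equations by local expansions. Some equations with nonlocal operators are covered in \cite{BE}, \cite{FMM}, and global existence for the generalized KPZ equation in the full subcritical regime is recent \cite{SS}. In (\ref{field}) the noise is the integral operator itself, a strong random operator in the sense of Skorohod \cite{Sk}. We know of no earlier solution theory for (\ref{field}) with $d\geq\alpha$.

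\subsection{Sources of the method}

We use Gaussian conditioning along successive matrix-vector products \cite{Bol}, \cite{BM}, Maurey's sampling argument \cite{Pisier}, \cite{Barron}, and chaining. The weight in our norm is suggested by Talagrand's description of Gaussian suprema through convex hulls \cite{Tal}. The tail bound follows an idea of Friz and Oberhauser \cite{FO}, and the dimension bound is the smoothing argument found in \cite{MP}. The proof of Theorem \ref{edge} uses the technique of realizing vector fields through Taylor coefficients, see \cite{Pol}. The spaces of Section \ref{space} and Theorem \ref{main} appear to be new.

\section{Two network prototypes}

We give $\Omega$ its Haar probability measure, and write $\cH=L^2(\Omega)$, with norm $\|\cdot\|$. At level $l\geq0$, the space $\Omega$ is divided into $N_l=N_1^{\,l}$ cells of equal measure, one for each neuron. Let $V_l$ be the space of functions that are constant on the cells, and $P_l$ the orthogonal projection onto $V_l$. Operators on $V_l$ are extended by zero to $\cH$. For operators, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the norm from $L^2$ to $L^\infty$. Since $\Omega$ has measure one, $\|G\|_{\HS}\leq|G|$.

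\subsection{Archimedean networks}

Here $\Omega=\mathbb T^d=\R^d/\mathbb Z^d$, the cells are the dyadic cubes of side $2^{-l}$, and $\alpha=2$. We set $A=\gamma-\Delta$ and $A_l=\gamma-\Delta_l$, where $\Delta_l$ is the nearest-neighbor Laplacian of mesh $2^{-l}$ on $V_l$.

\subsection{Non-Archimedean networks}

Here $\Omega=\mathbb Z_p^d$, the cells are the balls of radius $p^{-l}$, and $\alpha>0$ is arbitrary. We set
\[
A=\gamma+\sum_{k\geq1}p^{k\alpha}(P_k-P_{k-1}),\qquad A_l=A|_{V_l}.
\]
The sum is the diffusion operator of Vladimirov type that multiplies each nonconstant character of $\mathbb Z_p^d$, of frequency $\xi$, by $\|\xi\|_p^\alpha$.

In both cases $\gamma\leq A_l\leq CN_l^{\alpha/d}$. We put $S_l(t)=e^{-tA_l}P_l$ and $S_\infty(t)=e^{-tA}$.

\subsection{The finite networks and the hypotheses}\label{hyp}

Fix an orthonormal basis $(e_m)_{m\geq1}$ of $\cH$ whose first $N_l$ elements span $V_l$, for every $l$. The white noise $J$ is an array $(J_{mn})$ of independent standard Gaussian variables, and
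\[
P_kJP_lf=\sum_{m\leq N_k}\sum_{n\leq N_l}J_{mn}\langle e_n,f\rangle e_m,\qquad J_l=P_lJP_l.
\]
The matrix of $J_l$ between the $N_l$ neurons has independent standard Gaussian entries. We define the integral in (\ref{field}) by Riemann sums:
\begin{equation}\label{riemann}
P_kJf:=\lim_{l\to\infty}P_kJP_lf,\quad\text{when the limit exists.}
\end{equation}
For a linear map $Q$ defined on $V_k$, we write $QJf=QP_kJf$.

\emph{Throughout the article, $\phi$ is bounded, $\phi(0)=0$, and $\phi'$ is bounded and Lipschitz.} The \emph{data} on $[0,T]$ consist of an initial state $h_0$ and a forcing $\eta=I+\partial_tW$, with $W(0)=0$. We assume that $I:[0,T]\to\cH$ is bounded and measurable, that $\zeta=h_0+W$ takes values in the domain of $A$, and that $A\zeta$ is continuous. For instance, $W$ may be a path of a Wiener process in the domain of $A$. The size of the data is
\[
\Gamma=\sup_{t\leq T}\big(\|I(t)\|+\|A\zeta(t)\|\big).
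\]
The network with $N_l$ neurons is the equation in $V_l$
\begin{equation}\label{net}
h_l(t)=\zeta_l(t)+\int_0^t\big(-A_lh_l+gJ_l\phi(h_l)+P_lI\big)\,ds,\qquad\zeta_l=A_l^{-1}P_lA\zeta.
\end{equation}
In the $p$-adic case, $\zeta_l=P_l\zeta$. By variation of constants, (\ref{net}) is equivalent to
\begin{equation}\label{mild}
h_l(t)=z_l(t)+g\int_0^tS_l(t-s)J\phi(h_l(s))\,ds,
\end{equation}
where
\[
z_l(t)=\int_0^\infty S_l(s)A\zeta(t)\,ds+\int_0^tS_l(t-s)(I-A\zeta)(s)\,ds.
\]
Equation (\ref{field}) will mean (\ref{mild}) with $l=\infty$. The letter $C$ denotes deterministic constants that do not depend on the levels.

\section{The road map}

A unit vector $f\in V_l$ can be aligned with a row of $J_l$, and then that row responds to $f$ with a value of size $\sqrt{N_l}$. However, the network only computes products $Jf$, never $J^{\mathsf T}f$. A unit vector obtained from $n$ such products provokes a response of size at most about $\sqrt n$. This remains true simultaneously for all formulas of length $n$, because there are only $C^n$ of them.

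In Section \ref{space} we therefore give the weight $\sqrt n$ to the output of a formula of length $n$, and take convex hulls. The operator $S_l(t)J$ acts on the resulting space with a norm that is integrable in $t$, uniformly in $l$. The activation function acts with sublinear growth. After this, only Volterra estimates are needed for Sections \ref{sl} and \ref{sa}. Section \ref{se} adds a support argument, and Section \ref{sc} treats $d\geq2\alpha$.

We leave two questions open.

\begin{problem}
Is the limit universal? Our proof needs the couplings to be Gaussian.
\end{problem}

\begin{problem}
Describe the networks in dimension $d=2\alpha$ when the gain tends to zero logarithmically in $N_l$. Theorem \ref{sharp} covers only powers of $N_l$.
\end{problem}

\section{A rigorous definition of the interaction term}\label{space}

\subsection{Admissible sequences}

Let $D_k(t)$, for $k\geq0$ and $t>0$, be deterministic operators on $V_k$, continuously differentiable in $t$. We call $(D_k)$ \emph{admissible} if, for some $\nu,\eps\in(0,1)$,
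\begin{equation}\label{adm}
|D_k(t)|\leq CN_k^{-3\eps}\kappa(t),\qquad\|D_k(t)\|+\|D_k'(t)\|\leq CN_k^Ce^{-\gamma t},
\end{equation}
where $\kappa(t)=t^{-\nu}e^{-\gamma t/2}$. Note that $\kappa$ is integrable. If $d<2\alpha$, the sequence $D_k=S_k-S_{k-1}$, with $S_{-1}=0$, is admissible by Lemma \ref{heat} in Appendix A. This is our choice everywhere except in Appendix F.

There are sets $\cG_k$ of at most $C^{k+1}$ operators on $V_k$ such that, for all $t>0$ and $i\leq k$,
\begin{equation}\label{grid}
\|D_k(t)P_i-G\|\leq CN_k^{-6}\kappa(t)\quad\text{for some }G\in\cG_k.
\end{equation}
Indeed, by (\ref{adm}) we may take $G=0$ for $t\geq C_1(k+1)$, with $C_1$ large. For smaller $t$ we take $G=D_k(t')P_i$, with $t'$ in a grid of mesh $e^{-C_2(k+1)}$ and $C_2$ large.

For each $G\in\cG_k$ fix a singular value decomposition
\[
G=\sum_{m\leq N_k}\sigma_m\langle u_m^G,\cdot\rangle v_m^G,\qquad\sigma_1\geq\sigma_2\geq\cdots,
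\]
and let $\Pi^G_r$ be the orthogonal projection onto the span of $u_1^G,\dots,u_r^G$.

\subsection{Formulas}

Set $\psi(a,b)=\int_0^1\phi'(sa+(1-s)b)\,ds$ and $\chi(c)=\max(-1,\min(1,c))$. Both functions are bounded and Lipschitz. A \emph{gate} is one of the following operations on $\cH$.
\begin{itemize}
\item Cost $1$: the constant $0$, and the maps $f+f'$, $f-f'$, $2f$, $f/2$, $f/\|f\|$ (with $0/0=0$), $\phi(f)$, and $\psi(f,f')\chi(f'')$.
\item Cost $k+1$, for $k\geq0$, $G\in\cG_k$, and $m,r\leq N_k$: the constants $e_m$ and $v_m^G$, the map $f-P_kf$, and the \emph{query} $f\mapsto G(1-\Pi_r^G)Jf$.
\end{itemize}
A \emph{formula} is a finite expression built from gates, with constants at its leaves. Its cost is the sum of the costs of its gates. There are at most $C^c$ gates of cost $c$, and a formula is determined by its list of gates in prefix notation. Hence there are at most $C^n$ formulas of cost at most $n$.

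Formulas are deterministic, but their values depend on $J$. Almost surely all the values are defined, by Lemma \ref{query} in Appendix B. Let $\Sigma_n\subset\cH$ be the set of values of the formulas of cost at most $n$.

\subsection{The spaces of fields}

Let $\cB$ and $\cX$ be the subspaces of $\cH$ on which the following norms are finite:
\begin{align*}
\|f\|_\cB&=\inf\Big\{\sum_i|c_i|\sqrt{n_i}\,\|f_i\|\ ;\ f=\sum_ic_if_i,\ c_i\in\R,\ f_i\in\Sigma_{n_i}\Big\},\\
\|h\|_\cX&=\inf\Big\{\sum_kN_k^\eps\big(\|w_k\|_\cB+\|w_k\|_\infty\big)\ ;\ h=\sum_kw_k,\ w_k\in V_k\Big\}.
\end{align*}
We have $\|f\|\leq\|f\|_\cB$ and $\|h\|_\infty\leq\|h\|_\cX$. Both spaces are quotients of $\ell^1$-sums, so they are separable Banach spaces. They depend on $J$ and $\phi$, but not on $g$ or on the data.

Expanding in the basis $(e_m)$, and using $k+1\leq N_k$, we get
\begin{equation}\label{crude}
\|w\|_\cB\leq N_k\|w\|,\qquad\|w\|_\infty\leq N_k^{1/2}\|w\|\qquad(w\in V_k).
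\end{equation}
For every $k$, each $h\in\cX$ can be split as
\begin{equation}\label{split}
h=h^\flat+h^\sharp,\quad h^\flat\in V_k,\quad\|h^\flat\|\leq2\|h\|_\cX,\quad\|h^\sharp\|_\cB\leq2N_{k+1}^{-\eps}\|h\|_\cX.
\end{equation}
In particular, the balls of $\cX$ are totally bounded in $\cH$.

For $R\geq2$, let $\cY_R$ be the set of the functions $\phi(h)$ and $\psi(h,h')v$ with $\|h\|_\cX,\|h'\|_\cX\leq R$ and $\|v\|_\cX\leq1$. Put $\beta=\eps/(2+2\eps)$.

\begin{theorem}\label{main}
Let $(D_k)$ be admissible. There is an almost surely finite random variable $K=K(J)\geq1$ such that the following holds when $K<\infty$.

(i) The limit (\ref{riemann}) exists for all $f\in\cB$ and all $k$, and $\|P_kJf\|\leq CKN_k^{1/2}\|f\|_\cB$.

(ii) For $t>0$, $i\leq k$, $f\in\cB$, and $w\in\cH$,
\[
\|D_k(t)P_iJf\|_\cX\leq CKN_k^{-\eps}\kappa(t)\|f\|_\cB,\qquad\|D_k(t)w\|_\cX\leq CN_k^{-\eps}\kappa(t)\|w\|.
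\]

(iii) For $R\geq2$, $f\in\cY_R$, and $k\geq0$,
\[
\|f\|_\cB\leq CR^{1-\beta},\qquad\|f-P_kf\|_\cB\leq CR^{1-\beta}N_k^{-\eps\beta}.
\]
\end{theorem}

The proof is given in Appendices B and C. For $d<2\alpha$ we can now define
\[
S_\infty(t)Jf=\lim_{l\to\infty}S_l(t)Jf=\sum_kD_k(t)Jf\in\cX\qquad(f\in\cB).
\]
This gives a meaning to (\ref{mild}) for $l=\infty$ and continuous $h:[0,T]\to\cX$.

\section{The thermodynamic limit}\label{sl}

\begin{theorem}\label{limit}
Assume that $d<2\alpha$.

(i) For almost every $J$, the following holds simultaneously for all $g$, $T$, and data. Equation (\ref{field}) has exactly one solution $h\in C([0,T];\cX)$. It is a locally Lipschitz function of the data, and
\[
\sup_{t\leq T}\|h_l(t)-h(t)\|_\infty\leq C(K,g,\Gamma,T)\,N_l^{-\eps}.
\]

(ii) For deterministic data and $r\geq0$,
\[
\Pb\Big(\sup_l\sup_{t\leq T}\|h_l(t)\|_\infty>C_g(1+\Gamma+r)\Big)\leq e^{-r^2/2},
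\]
where $C_g$ does not depend on $T$ or on the data.

(iii) Let the data be random and independent of $J$, with $\E e^{c\Gamma}<\infty$ for all $c$. Then, for every $j\in L^1(\Omega\times[0,T])$,
\[
\lim_{l\to\infty}\E\exp\langle j,h_l\rangle=\E\exp\langle j,h\rangle<\infty.
\]
\end{theorem}

The expectation in (iii) is the averaged generating functional, which the Martin--Siggia--Rose integral represents formally. We define it directly, rather than through the auxiliary measures of \cite{Z1}. The theorem is proved in Appendix D.

\section{Attractors and Lyapunov exponents}\label{sa}

Let $d<2\alpha$ and $\eta=0$. For $l\leq\infty$, let $\cE_l$ be the set of bounded continuous $h:\R\to\cX$ satisfying
\begin{equation}\label{entire}
h(t)=g\int_0^\infty S_l(s)J\phi(h(t-s))\,ds,
\end{equation}
and let $\cA_l=\{h(0);\,h\in\cE_l\}$. For finite $l$, $\cE_l$ is the set of bounded entire trajectories of the network, so $\cA_l$ is its global attractor.

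For $h\in\cE_l$, the tangent flow $U_l^h(t):v_0\mapsto v(t)$ on $\cH$ is given by
\begin{equation}\label{tangent}
v(t)=S_l(t)v_0+g\int_0^tS_l(t-s)J\big[\phi'(h(s))v(s)\big]\,ds.
\end{equation}
Writing $\sigma_m$ for the $m$th singular value, we define the Lyapunov exponents of $h$ and the largest exponent of the attractor by
\[
\lambda_{l,m}(h)=\limsup_{n\to\infty}\frac1n\log\sigma_m(U_l^h(n)),\qquad
\Lambda_l=\lim_{n\to\infty}\frac1n\log\sup_{h\in\cE_l}\|U_l^h(n)\|.
\]

\begin{theorem}\label{attr}
Assume that $d<2\alpha$ and $\eta=0$. For almost every $J$ and every $g$, the tangent flows are well defined, and there is $M<\infty$ such that the following holds.

(i) For all $l\leq\infty$, $\cA_l$ is compact in $L^\infty$ and lies in the ball of radius $M$. Its upper box dimension in $\cH$ is at most $M$.

(ii) For all $l\leq\infty$, $h\in\cE_l$, and $m\geq1$, we have $\Lambda_l\leq M$ and
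\[
\lambda_{l,m}(h)\leq M-\tfrac12\log m.
\]

(iii) $\cA_\infty$ attracts, in $L^\infty$, each solution given by Theorem \ref{limit}. Moreover,
\[
\lim_{l\to\infty}\ \sup_{w\in\cA_l}\dist_{L^\infty}(w,\cA_\infty)=0,\qquad\limsup_{l\to\infty}\Lambda_l\leq\Lambda_\infty.
\]
The exponent $\lambda_{l,1}(0)$ of the rest state converges to $\lambda_{\infty,1}(0)\in[-\infty,\infty)$.
\end{theorem}

The proof is in Appendix D.

\begin{remark}
The independence of $J_{mn}$ and $J_{nm}$ is essential. Let $\alpha\leq d<2\alpha$ and $c=g\phi'(0)\neq0$, and replace $J$ by $Y=(J+J^{\mathsf T})/\sqrt2$, which is no rougher than $J$. Write $Y_l$ in an orthonormal eigenbasis $\varphi_1=1,\varphi_2,\dots$ of $A_l$, with eigenvalues $\mu_m$. Then $\sum\mu_m^{-2}$ is bounded in $l$, while $\sum\mu_m^{-1}\to\infty$. The vector $v=1+c\sum_{m\geq2}\mu_m^{-1}Y_{m1}\varphi_m$ has norm $O(1)$ in probability, and
\[
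\langle v,(-A_l+cY_l)v\rangle=c^2\sum_{m\geq2}\mu_m^{-1}Y_{m1}^2+O(1).
\]
So for symmetric couplings the exponent of the rest state tends to $+\infty$ in probability.
\end{remark}

\section{The edge of chaos and self-averaging}\label{se}

In mean-field theory the order parameter $\|\phi(h(t))\|^2$ is deterministic, and chaos sets in at a deterministic gain. Neither is true of the present limit.

\begin{theorem}\label{edge}
Assume that $d<2\alpha$, $\eta=0$, and $\phi=\tanh$. Let $g\neq0$ be arbitrary.

(i) If $h_0=1$ and $t>0$, then $\|\phi(h(t))\|^2$ is not almost surely constant.

(ii) With positive probability, $\cA_l=\{0\}$ and $\Lambda_l\leq-\gamma/4$ for all large $l$.

(iii) For each $b>0$, with positive probability, the flow on $\cA_l$ has topological entropy at least $b$ for all large finite $l$.
\end{theorem}

The proof is in Appendix E.

\section{The critical dimension}\label{sc}

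\begin{theorem}\label{sharp}
Assume that $d\geq2\alpha$, $\eta=0$, and $h_0$ is constant. In (\ref{net}), replace $g$ by $gN_l^{-a}$, where $g\neq0$ and $a\in\R$. Then the following holds almost surely.

(i) If $a>\frac12-\frac\alpha d$, then $h_l\to e^{-\gamma t}h_0$ uniformly on $\Omega\times[0,\infty)$.

(ii) If $a\leq\frac12-\frac\alpha d$, then every limit point $h$ of $(h_l)$ in $L^2(\Omega\times[0,T])$ satisfies $\phi(h)=0$. In particular, if $\phi(h_0)\neq0$, no subsequence converges in $C([0,T];\cH)$.
\end{theorem}

The proof is in Appendix F. The case $a=0$ belongs to (ii). Thus, for $g\neq0$ and $\phi\not\equiv0$, the convergence in Theorem \ref{limit} holds if and only if $d<2\alpha$.

\section{Appendix A}

\subsection{Heat kernels}

\begin{lemma}\label{heat}
For both prototypes and every $d$,
\begin{equation}\label{ultra}
|S_l(t)|\leq Ce^{-\gamma t}\min\big(N_l^{1/2},\,1+t^{-d/2\alpha}\big).
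\end{equation}
If $d<2\alpha$, then $D_k=S_k-S_{k-1}$ is admissible, and $\sum_kD_k(t)=S_\infty(t)$ in operator norm.
\end{lemma}

\begin{proof}
The operator $A_l$ has an orthonormal basis of complex eigenfunctions of modulus one. Hence $|S_l(t)|^2=\operatorname{Tr}e^{-2tA_l}$, and (\ref{ultra}) follows from the eigenvalues. The second bound in (\ref{adm}) follows from $\gamma\leq A_l\leq CN_l^{\alpha/d}$. It remains to prove the first one.

On $\mathbb Z_p^d$, choose $\nu\in(d/2\alpha,1)$. For $k\geq1$,
\[
|D_k(t)|\leq N_k^{1/2}e^{-\gamma t}\exp(-tN_k^{\alpha/d})\leq CN_k^{1/2-\nu\alpha/d}\kappa(t),
\]
and the exponent of $N_k$ is negative. Also $|D_0(t)|=e^{-\gamma t}\leq C\kappa(t)$.

On $\mathbb T^d$, the eigenfunctions of $-\Delta_l$ are $\exp(2\pi i\,\xi\cdot2^{-l}\lfloor2^lx\rfloor)$, for $\xi\in\mathbb Z^d\cap(-2^{l-1},2^{l-1}]^d$. Each is uniformly within $C2^{-l}|\xi|$ of $e^{2\pi i\xi\cdot x}$. The eigenvalues $\mu_\xi=4^{l+1}\sum_j\sin^2(2^{-l}\pi\xi_j)$ satisfy
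\[
\mu_\xi\geq16|\xi|^2,\qquad\big|\mu_\xi-4\pi^2|\xi|^2\big|\leq C2^{-l}|\xi|^3.
\]
The missing frequencies have $|\xi|\geq2^{l-1}$. Comparing the kernels term by term gives
\[
|S_l(t)-S_\infty(t)|\leq C2^{-l}e^{-\gamma t}\sum_\xi|\xi|e^{-t|\xi|^2}\leq C2^{-l}e^{-\gamma t}t^{-(d+1)/2}.
\]
The left side is also at most $Ce^{-\gamma t}(1+t^{-d/4})$. For $d\leq3$, take the geometric mean of these two bounds with weights $1/10$ and $9/10$. The result is at most $C2^{-l/10}t^{-7/8}e^{-\gamma t/2}$.
\end{proof}

\subsection{A Volterra estimate}

For $y\geq0$ on $(0,T]$, put $[y]_{b,\lambda}=\sup_tt^be^{-\lambda t}y(t)$ and $\kappa*y(t)=\int_0^t\kappa(t-s)y(s)\,ds$.

\begin{lemma}\label{volterra}
For $b\in\{0,\nu\}$ and $\lambda>-\gamma/2$,
\[
[\kappa*y]_{b,\lambda}\leq C(\lambda+\gamma/2)^{\nu-1}[y]_{b,\lambda},
\]
where $C$ does not depend on $T$.
\end{lemma}

\begin{proof}
Rescale time by $\lambda+\gamma/2$. The claim reduces to the boundedness of $x^b\int_0^x(x-s)^{-\nu}e^{-(x-s)}s^{-b}\,ds$ for $x>0$, which follows by splitting the integral at $x/2$.
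\end{proof}

\section{Appendix B}

\subsection{Gaussian inequalities}

We use four standard facts. The second is \cite[Proposition 10.1]{HMT}, and the others are in \cite[Chapters 1 and 2]{LT}.

\begin{itemize}
\item[(G1)] An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pb(F>\E F+sL)\leq e^{-s^2/2}$.
\item[(G2)] If $\Xi$ is a standard Gaussian matrix with $r$ columns, then $\E\|Q\Xi\|\leq\|Q\|_{\HS}+\sqrt r\,\|Q\|$.
\item[(G3)] The partial sums $X_l$ of an almost surely convergent series of independent symmetric vectors satisfy $\Pb(\sup_l\|X_l\|>s)\leq2\Pb(\|X_\infty\|>s)$.
\item[(G4)] If a set $E$ of arrays has Gaussian measure at least $1/2$, then $\{J+B;\ J\in E,\ \|B\|_{\HS}\leq r\}$ has inner measure at least $1-e^{-r^2/2}$.
\end{itemize}

\subsection{The kernel applied to a formula}

\begin{lemma}\label{query}
Fix a formula of cost at most $n$, and a linear map $Q$ from $V_k$ to a Euclidean space. Almost surely, the value $f$ of the formula is defined and $P_kJf$ exists. For $s>0$, with probability at least $1-4e^{-s^2/2}$,
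\[
\sup_l\|QP_kJP_lf\|\leq3\big(\|Q\|_{\HS}+(\sqrt n+s)\|Q\|\big)\|f\|.
\]
\end{lemma}

\begin{proof}
Enlarging $k$, and extending $Q$ by zero, we may assume that all the queries have level at most $k$. Let $Y=P_kJ$. Its columns are independent standard Gaussian vectors of $V_k$; we call such an array standard.

We first describe one conditioning step. Let $Y'$ be standard and independent of a $\sigma$-algebra $\mathcal F$. Let $q\in\cH$ be an $\mathcal F$-measurable unit vector, and let $\xi'$ be a new standard Gaussian vector of $V_k$. Conditionally on $\mathcal F$, the limit $\xi=Y'q=\lim_lY'P_lq$ exists almost surely and is standard Gaussian. The array with columns
\[
Y'e_m+\langle q,e_m\rangle(\xi'-\xi)
\]
is then jointly Gaussian with $\xi$, is uncorrelated with $\xi$, and has the covariance of a standard array. So it is standard and independent of $\mathcal F$ and $\xi$.

Let $f_1,\dots,f_r$, with $r\leq n$, be the arguments of the queries in the order of evaluation. Start from $Y^{(0)}=Y$ and the trivial $\sigma$-algebra $\mathcal F_0$. Suppose that $f_i$ is defined and $\mathcal F_{i-1}$-measurable. By the Gram--Schmidt procedure, choose an $\mathcal F_{i-1}$-measurable unit vector $q_i\perp q_1,\dots,q_{i-1}$ such that $f_i$ is in the span of $q_1,\dots,q_i$. If $f_i$ is already in the previous span, we use the first $e_m$ outside that span to produce $q_i$. The conditioning step gives $\xi_i=Y^{(i-1)}q_i$ and a standard array
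\[
Y^{(i)}=Y+\sum_{j\leq i}\langle q_j,\cdot\rangle(\xi_j'-\xi_j),
\]
which is independent of $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$. By orthogonality, $Yq_i$ exists and equals $\xi_i$. Hence $Yf_i=\sum_{j\leq i}\langle q_j,f_i\rangle\xi_j$ exists and is $\mathcal F_i$-measurable. The other gates are Borel maps, so the induction continues.

At the end, $f$ is $\mathcal F_r$-measurable and therefore independent of $Y^{(r)}$. The matrices $\Xi=(\xi_1,\dots,\xi_r)$ and $\Xi'=(\xi_1',\dots,\xi_r')$ are standard Gaussian, and
\[
YP_lf=Y^{(r)}P_lf+(\Xi-\Xi')c_l,\qquad c_l=(\langle q_j,P_lf\rangle)_{j\leq r},\qquad\|c_l\|\leq\|f\|.
\]
Both terms converge almost surely. We bound $\sup_l\|QY^{(r)}P_lf\|$ by (G3) and (G1), conditionally on $f$. We bound $\|Q\Xi\|$ and $\|Q\Xi'\|$ by (G2) and (G1). The three exceptional events have total probability at most $4e^{-s^2/2}$.
\end{proof}

Let $\mathcal Q_k$ consist of the identity of $V_k$ and, for $G\in\cG_k$, of the maps $\Pi_r^G$, $G(1-\Pi_r^G)$, and $w\mapsto(Gw)(x)$, with one point $x$ in each cell. This set has at most $C^{k+1}$ elements. Let $K\geq1$ be the least constant such that
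\begin{equation}\label{K}
\sup_l\|QP_kJP_lf\|\leq K\big(\|Q\|_{\HS}+\sqrt{n+k}\,\|Q\|\big)\|f\|
\end{equation}
for all $n\geq1$, $f\in\Sigma_n$, $k\geq0$, and $Q\in\mathcal Q_k$. We put $K=\infty$ if one of the countably many limits in Lemma \ref{query} fails to exist. That lemma, with $s\sqrt{n+k}$ in place of $s$, gives
\[
\Pb(K>3+3s)\leq\sum_{n\geq1}\sum_{k\geq0}4C^{n+k}e^{-s^2(n+k)/2}.
\]
The right side tends to zero as $s\to\infty$. Hence $K<\infty$ almost surely.

\subsection{Proof of Theorem \ref{main}, parts (i) and (ii)}

By (\ref{K}) for the identity of $V_k$,
\[
\sup_l\|P_kJP_lf\|\leq CK\sqrt{N_kn}\,\|f\|\qquad(f\in\Sigma_n).
\]
Let $f=\sum c_if_i$ be a decomposition with finite sum in the definition of $\cB$. By dominated convergence, $P_kJf$ exists and equals $\sum c_iP_kJf_i$. This proves (i). It also reduces the first bound in (ii) to the case $f\in\Sigma_n$, with $\sqrt n\,\|f\|$ in place of $\|f\|_\cB$.

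Choose $G$ as in (\ref{grid}). By (\ref{adm}) and (\ref{crude}), $|G|\leq CN_k^{-3\eps}\kappa(t)$. The contribution of $D_k(t)P_i-G$ satisfies the required bounds, by (i) and (\ref{crude}). Since $v_m^G\in\Sigma_{k+1}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{reset}
\|Gw\|_\cB\leq\sqrt{k+1}\sum_m\sigma_m|\langle u_m^G,w\rangle|\leq\sqrt{k+1}\,|G|\,\|w\|.
\end{equation}
Together with $\|Gw\|_\infty\leq|G|\,\|w\|$, and with $i=k$, this proves the second bound in (ii).

Now let $f\in\Sigma_n$, and let $\Pi=\Pi_r^G$ with $r=\min(n,N_k)$. We treat the first $r$ singular directions and the remaining ones differently. By (\ref{reset}) and (\ref{K}),
\[
\|G\Pi Jf\|_\cB\leq\sqrt{k+1}\,|G|\,K\big(\sqrt n+\sqrt{n+k}\big)\|f\|\leq2K(k+1)|G|\sqrt n\,\|f\|.
\]
On the remaining directions, $\|G(1-\Pi)\|\leq\|G\|_{\HS}/\sqrt n\leq|G|/\sqrt n$. So (\ref{K}) gives
\[
\|G(1-\Pi)Jf\|\leq2K\sqrt{k+1}\,|G|\,\|f\|.
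\]
This function belongs to $\Sigma_{n+k+1}$, so its norm in $\cB$ is at most $3K(k+1)|G|\sqrt n\,\|f\|$. Finally, (\ref{K}) for the point evaluations gives $\|GJf\|_\infty\leq2K|G|\sqrt{n+k}\,\|f\|$. Since $GJf\in V_k$, we conclude that
\[
\|GJf\|_\cX\leq7KN_k^\eps(k+1)|G|\sqrt n\,\|f\|\leq CKN_k^{-\eps}\kappa(t)\sqrt n\,\|f\|.
\]
This proves (ii).\qed

\section{Appendix C}

\subsection{Approximation by short formulas}

In this appendix, distances are measured in $\cH$.

\begin{lemma}\label{compress}
If $R\geq2$, $\|h\|_\cX\leq R$, and $n\geq C\log R$, then
\[
\dist(h,\Sigma_n)\leq CRn^{-(1+\eps)/2}.
\]
\end{lemma}

\begin{proof}
At the price of $\lceil\log_2R\rceil$ doubling gates, we may assume that $\|h\|_\cX\leq1$. It is then enough, for each $n\geq2$, to reach the accuracy $Cn^{-(1+\eps)/2}$ with a formula of cost at most $Cn$. Choose $k$ with $N_k\leq\sqrt n<N_{k+1}$, and split $h$ as in (\ref{split}).

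Round the coordinates of $h^\flat$ in the basis $(e_m)$ to $\lceil2\log_2n\rceil$ binary places. The error is at most $1/n$. Each binary digit costs $O(\log n)$, so the total cost is $O(\sqrt n\log^2n)=O(n)$.

Next, put $\rho=4n^{-\eps/2}$ and write
\[
h^\sharp=\sum_ic_i\frac{f_i}{\|f_i\|},\qquad0\neq f_i\in\Sigma_{n_i},\qquad\sum_i|c_i|\sqrt{n_i}\leq\rho.
\]
Choose integer powers of two $\tau\in[\rho/n,2\rho/n)$ and $\theta_i\in[\sqrt{n_i},2\sqrt{n_i})$. With $J$ fixed, let $M_i$ be independent Poisson variables with means $|c_i|/(\tau\theta_i)$, and set
\[
\widetilde h=\tau\sum_i\operatorname{sgn}(c_i)\,M_i\theta_i\frac{f_i}{\|f_i\|}.
\]
Then $\E\widetilde h=h^\sharp$, and
\[
\E\sum_iM_in_i\leq\frac\rho\tau\leq n,\qquad\E\|\widetilde h-h^\sharp\|^2=\sum_i\tau\theta_i|c_i|\leq\frac{4\rho^2}n.
\]
By Markov's inequality, some outcome satisfies both $\sum M_in_i\leq3n$ and $\|\widetilde h-h^\sharp\|^2\leq12\rho^2/n$. Adding or subtracting one copy of $\theta_if_i/\|f_i\|$ costs at most $4n_i$. Multiplying by $\tau$ costs $O(\log n)$. So this $\widetilde h$ has cost $O(n)$.
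\end{proof}

\subsection{Proof of Theorem \ref{main}, part (iii)}

Each $f\in\cY_R$ is obtained by applying one bounded Lipschitz pointwise gate to functions of norm at most $R$ in $\cX$. Here we use that $\chi(v)=v$ when $\|v\|_\cX\leq1$. Let $\widetilde f=f-P_kf$. Pointwise gates preserve $V_k$, so (\ref{split}) gives
\[
\|\widetilde f\|\leq C\min(1,RN_k^{-\eps})\leq C(RN_k^{-\eps})^{1/2}.
\]
Apply Lemma \ref{compress} to the arguments of the gate, and then apply the gate and $1-P_k$. This gives
\[
\dist(\widetilde f,\Sigma_n)\leq CRn^{-(1+\eps)/2}\quad\text{for }n\geq C(\log R+k).
\]
The integer $m=\lceil C_1(RN_k^\eps)^{1/(1+\eps)}\rceil$ is in this range if $C_1$ is large. For $j\geq0$, let $f_j$ be a point of $\Sigma_{2^jm}$ nearest to $\widetilde f$. Then $f_{j+1}-f_j\in\Sigma_{2^{j+2}m}$, and $\widetilde f=f_0+\sum_j(f_{j+1}-f_j)$. Therefore
\[
\|\widetilde f\|_\cB\leq\sqrt m\,\|\widetilde f\|+CR\sum_{j\geq0}(2^jm)^{-\eps/2}\leq CR^{1-\beta}N_k^{-\eps\beta}.
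\]
The bound for $\|f\|_\cB$ follows from the case $k=0$, since $P_0f$ is a bounded constant.\qed

\medskip
We record two consequences. Since $\phi(h)-\phi(h')=\psi(h,h')(h-h')$,
\begin{equation}\label{lip}
\|\phi(h)-\phi(h')\|_\cB\leq CR^{1-\beta}\|h-h'\|_\cX\quad\text{if }\|h\|_\cX,\|h'\|_\cX\leq R.
\end{equation}
For the same $h,h'$, for $\|v\|_\cX\leq1$, and for every $k$, part (iii) and (\ref{crude}) give
\begin{equation}\label{cont}
\|(\phi'(h)-\phi'(h'))v\|_\cB\leq CN_k\|h-h'\|+CRN_k^{-\eps\beta}.
\end{equation}
So multiplication by $\phi'(h)$, as an operator from $\cX$ to $\cB$, is uniformly continuous in $h$ on the balls of $\cX$.

\section{Appendix D}

Here $d<2\alpha$ and $K<\infty$. Summing Theorem \ref{main}(ii) over $k$, we obtain, for all $l\leq\infty$,
\begin{equation}\label{S}
\|S_l(t)Jf\|_\cX\leq CK\kappa(t)\|f\|_\cB,\qquad\|S_l(t)w\|_\cX\leq C\kappa(t)\|w\|.
\end{equation}
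The same bounds hold for $S_{l'}-S_l$, with $l'>l$, with an extra factor $N_l^{-\eps}$. In particular, uniformly in $t$ and $T$,
\begin{equation}\label{z}
\|z_l(t)\|_\cX\leq C\Gamma,\qquad\|z_{l'}(t)-z_l(t)\|_\cX\leq C\Gamma N_l^{-\eps}.
\end{equation}
All the time integrals below are continuous with values in $\cX$. Indeed, they are locally uniformly convergent series of continuous $V_k$-valued functions.

\subsection{Proof of Theorem \ref{limit}}

(i) For finite $l$, the nonlinearity in (\ref{net}) is globally Lipschitz, so there is a unique solution, continuous in $V_l$. Let $R_l=\max(2,\sup_{t\leq T}\|h_l(t)\|_\cX)$, which is finite. By (\ref{mild}), (\ref{S}), and Theorem \ref{main}(iii),
\[
R_l\leq2+C\Gamma+CK|g|R_l^{1-\beta}.
\]
Hence, independently of $l$ and $T$,
\begin{equation}\label{apriori}
R_l\leq R:=C\big(1+\Gamma+(K|g|)^{1/\beta}\big).
\end{equation}
For $l<l'$, put $y=\|h_{l'}-h_l\|_\cX$. Subtracting the two equations, and using (\ref{lip}) and (\ref{z}), we get
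\[
y\leq C'N_l^{-\eps}+C'\kappa*y,\qquad C'=C'(K,g,\Gamma).
\]
Lemma \ref{volterra}, with $b=0$ and $\lambda$ large, gives $y(t)\leq2C'e^{\lambda t}N_l^{-\eps}$. So $h_l$ converges in $C([0,T];\cX)$ at the stated rate. By (\ref{lip}) and (\ref{S}), the limit solves (\ref{mild}) with $l=\infty$. The same estimate, applied to two solutions with $l=\infty$, gives uniqueness and the Lipschitz dependence on the data.

(ii) Fix $K_0$ with $\Pb(K\leq K_0)\geq1/2$. Suppose that $K(J)\leq K_0$ and $\|B\|_{\HS}\leq r$. The solution $h_l$ for the kernel $J+B$ also solves (\ref{net}) for the kernel $J$ and the input $I+gB\phi(h_l)$. The bound (\ref{apriori}) holds for all data, including data that depend on $J$. Thus $\|h_l(t)\|_\infty\leq C_g(1+\Gamma+r)$ for all $l$ and $t$. Now apply (G4).

(iii) Apply (ii) conditionally on the data. It shows that $\sup_l\sup_t\|h_l(t)\|_\infty$ has all exponential moments. The claim follows from (i) by dominated convergence.\qed

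\subsection{Proof of Theorem \ref{attr}}

\emph{Compactness.} The argument for (\ref{apriori}), applied to (\ref{entire}), gives $\sup_t\|h(t)\|_\cX\leq R$ for all $l\leq\infty$ and $h\in\cE_l$. Insert $S_l=\sum_{k\leq l}D_k$ in (\ref{entire}). The terms with $k>k_0$ have total norm $O(N_{k_0}^{-\eps})$ in $\cX$. By (\ref{adm}) and Theorem \ref{main}(i), the other terms are bounded Lipschitz functions from $\R$ to $V_{k_0}$, uniformly in $l$ and $h$. By the Arzel\`a--Ascoli theorem, $\bigcup_{l\leq\infty}\cE_l$ is relatively compact for locally uniform convergence in $\cX$.

We can pass to the limit in (\ref{entire}) by dominated convergence. So each $\cE_l$ is closed, and the limit points of a sequence $h_l\in\cE_l$, with $l\to\infty$, lie in $\cE_\infty$. This proves that the $\cA_l$ are compact, uniformly bounded, and approach $\cA_\infty$. The same argument applies to the time translates of a solution from Theorem \ref{limit}, because $z_\infty(t)=S_\infty(t)h_0\to0$ in $\cX$. Hence $\cA_\infty$ attracts that solution.

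\emph{Smoothing.} By Theorem \ref{main}(iii), $\|\phi'(h)v\|_\cB\leq CR\|v\|_\cX$. Consider the continuous functions $v:(0,T]\to\cX$ with finite norm $[\,\|v\|_\cX]_{\nu,\lambda}$. By (\ref{S}) and Lemma \ref{volterra}, the integral operator in (\ref{tangent}) has norm at most $1/2$ on this space if $\lambda$ is large. This defines $U_l^h(t)$, and gives
\begin{equation}\label{smooth}
\|U_l^h(1)v_0\|_\cX\leq L\|v_0\|,
\end{equation}
with $L$ independent of $l$ and $h$. The identity $S_l(t)S_l(s)Jf=S_l(t+s)Jf$ extends to $l=\infty$ by taking limits. So the tangent flows form a cocycle, and the limit defining $\Lambda_l$ exists and is an infimum over $n$.

For $h,h'\in\cE_l$, the difference $h-h'$ solves (\ref{tangent}) with $\psi(h,h')$ in place of $\phi'(h)$. Therefore
\begin{equation}\label{smooth2}
\|h(1)-h'(1)\|_\cX\leq L\|h(0)-h'(0)\|.
\end{equation}

\emph{Dimension.} Cover the ball of radius $L$ in $\cX$ by finitely many sets, say $M_0$, of $\cH$-diameter at most $1/2$. By (\ref{smooth2}), the time-one image of a subset of $\cA_l$ of diameter $r$ is covered by $M_0$ sets of diameter $r/2$. The time-one map sends $\cA_l$ onto itself. Hence $\cA_l$ is covered by $M_0^n$ sets of diameter $2^{1-n}R$, and its box dimension is at most $\log_2M_0$.

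\emph{Exponents.} By (\ref{smooth}), $\|U_l^h(1)\|_{\HS}\leq|U_l^h(1)|\leq L$, and so $\Lambda_l\leq\log L$. By the inequality of the arithmetic and geometric means, the product of the first $m$ singular values of $U_l^h(1)$ is at most $(L/\sqrt m)^m$. This product is submultiplicative under composition. Hence $\sigma_m(U_l^h(n))\leq(L/\sqrt m)^n$, which proves (ii).

\emph{Convergence.} Suppose that $h_l\in\cE_l$ tends to $h\in\cE_\infty$ along a subsequence. By (\ref{cont}) and the bounds for $S_\infty-S_l$, both the free terms and the integral operators in (\ref{tangent}) converge in the weighted norm. Thus $U_l^{h_l}(n)\to U_\infty^h(n)$ in operator norm. By compactness,
\[
\limsup_{l\to\infty}\,\sup_{h\in\cE_l}\|U_l^h(n)\|\leq\sup_{h\in\cE_\infty}\|U_\infty^h(n)\|
\]
for each $n$, and $\limsup\Lambda_l\leq\Lambda_\infty$ follows. Finally, $\exp\lambda_{l,1}(0)$ is the spectral radius of $U_l^0(1)$, and the spectral radius is continuous on compact operators.\qed

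\section{Appendix E}

We now prove Theorem \ref{edge}.

\subsection{Prescribing the kernel at large scales}

Let $B$ be a deterministic operator of finite rank, and let $J'$ be an independent copy of $J$. For each $k$, the array
\[
\widetilde J=J-J_k+J_k'
\]
is a white noise, so we may prove the theorem for $\widetilde J$. With $K_0$ as in Appendix D and $0<\delta\leq1$, consider the event
\[
E=\{K(J)\leq K_0\}\cap\{\|J_k'-B\|<\delta\}.
\]
It has positive probability as soon as $\|P_kBP_k-B\|<\delta$. We can therefore make
\[
\omega:=\delta+N_k^{-\eps\beta}
\]
arbitrarily small while keeping $\Pb(E)>0$. We work on $E$, with the spaces $\cB$ and $\cX$ of $J$. Constants may now depend on $K_0$, $g$, and $B$.

Let $k\leq l<\infty$ and $f\in\cY_R\cap V_l$. Then
\[
S_l(J-J_k)f=S_kJ(f-P_kf)+\sum_{k<j\leq l}\big(D_jJf-D_jP_kJP_kf\big).
\]
Apply Theorem \ref{main} to these terms, and the bounds of Appendix D to $S_l(J_k'-B)f$ and $(S_l-S_\infty)Bf$. We obtain
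\begin{equation}\label{supp}
\|S_l(t)\widetilde J_lf-S_\infty(t)Bf\|_\cX\leq C\omega R^{1-\beta}\kappa(t).
\end{equation}
Hence the proof of (\ref{apriori}) applies to the network with kernel $\widetilde J_l$. Its bounded entire trajectories satisfy $\|h_l\|_\cX\leq R$, with $R$ deterministic and independent of $k,l,\delta$. The same is true of its solutions with $h_0$ in a fixed bounded subset of the domain of $A$. For these solutions, (\ref{supp}) and (\ref{z}) give
\begin{equation}\label{shadow}
h_l(t)=S_\infty(t)h_0+g\int_0^tS_\infty(t-s)B\phi(h_l(s))\,ds+\rho_l(t),\qquad\sup_{t\geq0}\|\rho_l(t)\|_\infty\leq C\omega.
\end{equation}

\subsection{Parts (i) and (ii)}

Take $h_0=1$ and $B=cP_0$. By (\ref{shadow}), $y=h_l-\rho_l$ is constant in space, $y(0)=1$, and
\[
\dot y=-\gamma y+gc\tanh y+O(\omega),
\]
uniformly in $l\geq k$. Without the error term, the solution is $e^{-\gamma t}$ if $c=0$, and it is $1$ if $gc=\gamma/\tanh1$. So the support of the law of $\|\phi(h(t))\|^2$ contains both $\tanh^2(e^{-\gamma t})$ and $\tanh^21$. This proves (i).

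Now take $B=0$, and let $h$ be a bounded entire trajectory at a level $l\geq k$. Since $\phi(h)=\psi(h,0)h$, (\ref{entire}) and (\ref{supp}) give $\sup\|h\|_\cX\leq C\omega\sup\|h\|_\cX$. For small $\omega$ this forces $h=0$. Similarly, the tangent flow satisfies
\[
\|v\|_\cX\leq C\kappa\|v_0\|+C\omega\,\kappa*\|v\|_\cX.
\]
For small $\omega$, Lemma \ref{volterra} with $b=\nu$ and $\lambda=-\gamma/4$ gives $\|v(t)\|\leq Ct^{-\nu}e^{-\gamma t/4}\|v_0\|$. This proves (ii).

\subsection{Part (iii)}

\emph{Step 1: a horseshoe that survives small forcing.} Fix $\tau>0$. Suspending Smale's horseshoe \cite{Smale}, we obtain a smooth vector field $F$ on a solid torus $\mathcal T\subset\{y\in\R^3;\,y_1>0\}$, with constant angular speed and return time $\tau$, as follows. One cross-section contains a square with two disjoint closed vertical strips. The orbits from the strips stay in the interior of $\mathcal T$ for one turn. The return map sends each strip strictly between the horizontal lines bounding the square. It sends one vertical side of the strip strictly to the left of the square, and the other strictly to the right.

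Let $y_0$ run over a horizontal segment crossing the square. Let $y(t;y_0)$ be any continuous family of $C^1$ curves with $y(0;y_0)=y_0$ and
\begin{equation}\label{pseudo}
|\dot y-F(y)|\leq c\quad\text{whenever }y\in\mathcal T.
\end{equation}
Suppose that $c$ is small. A curve that passes through a strip then returns to the cross-section within time $2\tau$, near the point given by the return map. The return is transversal, so its time and position are continuous in $y_0$. By the intermediate value theorem, an arc of such points crossing the square contains a subarc in each strip whose next return crosses the square again. By induction, every word in $\{0,1\}^n$ is the itinerary of some curve.

Two curves with different itineraries are at distance at least $c_1=c_1(F)>0$ at some time $t\leq2\tau n$. Otherwise their angular coordinates would stay close, so their successive returns would be close, and these returns would lie in the same strips.

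\emph{Step 2: the choice of $B$.} Since $\mathcal T$ and $-\mathcal T$ are disjoint, there is an odd polynomial field $\widetilde F$, of some degree $m$, with $|\widetilde F-F|\leq c/3$ on $\mathcal T$.

There are bounded orthonormal eigenfunctions $w_1,w_2,w_3$ of $A$, with eigenvalues $\mu_i$, whose monomials $w^{\mathbf n}$ of degree $|\mathbf n|\leq m$ are linearly independent. On $\mathbb T^d$, take $w_i=\sqrt2\cos(2\pi(m+1)^ix_1)$; the monomials then have distinct highest frequencies. On $\mathbb Z_p^d$, assign distinct cells of one level to the points $a\in\{0,\dots,m\}^3$. Let $w=(w_1,w_2,w_3)$ equal $a$ and $-a$ on two children of the cell of $a$, and zero elsewhere. No nonzero polynomial of degree at most $m$ vanishes on this grid. The $w_i$ lie in one eigenspace, so we can orthonormalize them.

All the odd Taylor coefficients of $\tanh$ are nonzero. Thus, uniformly for $y\in\mathcal T$,
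\[
\tanh(r\,y\cdot w)=\sum_{|\mathbf n|\leq m,\ |\mathbf n|\text{ odd}}c_{\mathbf n}r^{|\mathbf n|}y^{\mathbf n}w^{\mathbf n}+O(r^{m+1}),\qquad c_{\mathbf n}\neq0.
\]
By linear independence, we can prescribe the numbers $\langle b_i,w^{\mathbf n}\rangle$ for $b_i\in\cH$. We choose them so that $gr^{-1}\langle b_i,\cdot\rangle$ maps the finite sum to $\widetilde F_i(y)+\mu_iy_i$. This can be done with $\|b_i\|=O(r^{1-m})$, and then
\[
-\mu_iy_i+\frac gr\langle b_i,\tanh(r\,y\cdot w)\rangle=\widetilde F_i(y)+O(r)\qquad(y\in\mathcal T).
\]
Fix $r$ so that the error vector has length at most $c/3$, and set $B=\sum_i\langle b_i,\cdot\rangle w_i$.

\emph{Step 3: conclusion.} Take $h_0=r\,y_0\cdot w$. By (\ref{shadow}), $h_l-\rho_l=r\,y\cdot w$, where $y(0)=y_0$ and
\[
\dot y_i=-\mu_iy_i+\frac gr\langle b_i,\tanh(r\,y\cdot w+\rho_l)\rangle.
\]
If $\omega$ is small, then (\ref{pseudo}) holds and $\|\rho_l\|\leq rc_1/4$, for all $l\geq k$. So, for every $n$, each of these networks has $2^n$ trajectories that are $rc_1/2$-separated on $[0,2\tau n]$. They lie in one compact forward invariant ball of $V_l$, on which the entropy is therefore at least $(\log2)/(2\tau)$. The nonwandering set of this ball is contained in $\cA_l$, so the entropy on $\cA_l$ is the same. Since $\tau$ is arbitrary, (iii) follows.\qed

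\section{Appendix F}

We finally prove Theorem \ref{sharp}.

(i) Choose $\nu\in(0,1)$ with $a>\frac12-\frac{\nu\alpha}d$. Take the geometric mean of the two bounds in (\ref{ultra}), giving the weight $2\alpha\nu/d<1$ to the second. We get
\[
|S_l(t)|\leq CN_l^{1/2-\nu\alpha/d}\kappa(t).
\]
Hence $D_k=N_k^{-a}S_k$ is admissible, and we use the spaces of this sequence. The network reads
\[
h_l(t)=e^{-\gamma t}h_0+g\int_0^tD_l(t-s)J\phi(h_l(s))\,ds.
\]
As in (\ref{apriori}), $\|h_l(t)\|_\cX$ is bounded uniformly in $l$ and $t$. By Theorem \ref{main}, the integral is then $O(N_l^{-\eps})$ in $\cX$, uniformly in $t$.

(ii) We use (G1), (G2), and the Borel--Cantelli lemma. Almost surely, $\|J_l\|\leq3N_l^{1/2}$ for large $l$, and $N_l^{-1/2}\|J_lf\|\to\|f\|$ for all $f$ in a countable dense subset of $\cH$. Consequently,
\begin{equation}\label{iso}
N_l^{-1/2}\|J_lf_l\|\to\|f\|\quad\text{whenever }f_l\to f\text{ in }\cH,
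\end{equation}
and the same holds along subsequences. The operators $N_l^{-\alpha/d}A_lP_l$ are uniformly bounded. They tend to zero on smooth functions, respectively on locally constant functions, and hence strongly.

Suppose that $h_l\to h$ in $L^2(\Omega\times[0,T])$ along a subsequence. For $\theta\in C_c^1(0,T)$,
\[
gN_l^{-a}J_l\int\theta\,\phi(h_l)\,dt=A_l\int\theta\,h_l\,dt-\int\theta'h_l\,dt.
\]
The right side has norm $o(N_l^{\alpha/d})$. Since $N_l^{1/2-a}\geq N_l^{\alpha/d}$, (\ref{iso}) forces $\int\theta\,\phi(h)\,dt=0$. As $\theta$ is arbitrary, $\phi(h)=0$.\qed

\begin{thebibliography}{99}

\bibitem{ACDL} D. Avitabile, F. Cavallini, S. Dubinkina, G. J. Lord, Neural field equations with random data, arXiv:2505.16343.

\bibitem{BE} I. Bailleul, H. Eulry, Non-local quasilinear singular SPDEs, arXiv:2405.18057.

\bibitem{Barron} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993).

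\bibitem{BM} M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inform. Theory 57 (2011).

\bibitem{BG} G. Ben Arous, A. Guionnet, Large deviations for Langevin spin glass dynamics, Probab. Theory Related Fields 102 (1995).

\bibitem{Bol} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, Comm. Math. Phys. 325 (2014).

\bibitem{FI} O. Faugeras, J. Inglis, Stochastic neural field equations: a rigorous footing, arXiv:1311.5446.

\bibitem{FMT} O. Faugeras, J. MacLaurin, E. Tanr\'e, The meanfield limit of a network of Hopfield neurons with correlated synaptic weights, arXiv:1901.10248.

\bibitem{FT} O. Faugeras, E. Tanr\'e, Universality of the mean-field equations of networks of Hopfield-like neurons, arXiv:2408.14290.

\bibitem{FMM} L. Ferdinand, S. Mackowiak, A. Minguella, Stochastic PDE construction of some non-local or non-translation-invariant Anderson operators in the full subcritical regime, arXiv:2610.05391.

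\bibitem{FO} P. Friz, H. Oberhauser, A generalized Fernique theorem and applications, Proc. Amer. Math. Soc. 138 (2010).

\bibitem{GIP} M. Gubinelli, P. Imkeller, N. Perkowski, Paracontrolled distributions and singular PDEs, Forum Math. Pi 3 (2015).

\bibitem{Hairer} M. Hairer, A theory of regularity structures, Invent. Math. 198 (2014).

\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).

\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces. Springer, 1991.

\bibitem{MP} J. M\'alek, D. Pra\v z\'ak, Large time behavior via the method of $\ell$-trajectories, J. Differential Equations 181 (2002).

\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.

\bibitem{Pol} P. Pol\'a\v cik, Parabolic equations: asymptotic behavior and dynamics on invariant manifolds, Handbook of Dynamical Systems, Vol. 2. North-Holland, 2002.

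\bibitem{RZ} M. Rakotomalala, J. Zimmer, Layered dissipative neural fields: bounding the dimension of the population activity manifold with infinitely many neurons, arXiv:2609.18774.

\bibitem{SS} J. Sauer, R. Steele, Pathwise global-in-time existence for the generalised KPZ equation in the full subcritical regime, arXiv:2609.09096.

\bibitem{Sk} A. V. Skorohod, Random Linear Operators. Reidel, 1984.

\bibitem{Smale} S. Smale, Differentiable dynamical systems, Bull. Amer. Math. Soc. 73 (1967).

\bibitem{SCS} H. Sompolinsky, A. Crisanti, H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. 61, 259 (1988).

\bibitem{Tal} M. Talagrand, Regularity of Gaussian processes, Acta Math. 159 (1987).

\bibitem{Z1} W. A. Z\'u\~niga-Galindo, Dynamic mean-field theory for continuous random networks, arXiv:2410.02206.

\bibitem{Z2} W. A. Z\'u\~niga-Galindo, Critical organization of $p$-adic deep neural networks, arXiv:2601.19070.

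\bibitem{Z3} W. A. Z\'u\~niga-Galindo, $p$-Adic statistical field theory of fluctuation effects in hierarchical neural networks, arXiv:2610.36400.

\end{thebibliography}
\end{document}
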